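# Recovering the law of a rank plot from jittered residuals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Copula procedures designed for random samples are routinely applied to the ranks of residuals. It is shown that once the residuals are slightly jittered and a vanishing fraction of them is discarded, their rank plot has asymptotically the same law, in total variation, as that of a random sample from the copula. The innovations are assumed independent and identically distributed, with a root density of Besov smoothness $s\le 2$. The filter must distort each coordinate separately, by errors of size $o(n^{-1/(2s)})$ in a norm that is uniform over time. This norm accommodates arbitrary out-of-sample location-scale forecasts as well as smooth in-sample fits. For $1\le s\le2$, no treatment of the residuals can tolerate errors of larger order. At this level of generality, the jitter cannot be omitted.

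*Key words:* Copulas; Filtering; Ranks; Residuals; Total variation.

## 1 Introduction

Copula models are often fitted to filtered data. In insurance and finance, each variable is first cleared of the effects of covariates, trends or changing volatility. Dependence is then studied through the ranks of the residuals; see, e.g., McNeil et al. (2005).

Let $\varepsilon_1,\ldots,\varepsilon_n$ be independent innovations in $\mathbb R^d$ with density $f$ and copula $C$. Define the *rank plot* of $m$ points as the unordered set of their vectors of componentwise ranks. For a random sample from $f$, its law $P_m^C$ depends on $C$ only. The empirical copula, the pseudo-likelihood and rank-based density estimators are all functions of this plot. In practice, however, one only has residuals $e_1,\ldots,e_n$, which are neither independent nor identically distributed.

The work of Genest, Masiello and Tribouley (2009) shows what is at stake. They study a wavelet estimator of the copula density for random samples, and they apply it to oil and gas returns, the latter filtered by a GARCH model. Their algorithm starts from a histogram of the rank plot with cells of side about $n^{-1/2}$. This is also the order of the displacement caused by a parametric filter. One thus needs to know whether filtering preserves the law of the whole plot, including its fine structure.

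This paper gives conditions under which it does, after a slight randomization. Suppose that $\sqrt f$ has smoothness $s\le2$, and that the filter distorts the margins by errors of size $a$ in the sense of Section 4. If $na^{2s}\to0$, one can extract from the residuals a plot of $m=n-o(n)$ points whose law approaches $P_m^C$ in total variation. If $1\le s\le2$ and $na^{2s}\to\infty$, this is impossible in general.

Section 2 explains the phenomenon informally, and Section 3 describes the procedure. The assumptions are laid out in Section 4 and the results in Section 5. Common filters are examined in Section 6, and limitations in Section 7. Proofs are collected in the Appendix.

The insensitivity of copula inference to filtering has been observed before. Chen and Fan (2006) and Chan et al. (2009) established it for pseudo-likelihood estimators. Rémillard (2017) and Côté et al. (2019) did so for the empirical copula process with parametric filters. Nonparametric filters were treated by Gijbels et al. (2015), Portier and Segers (2018) and Neumeyer et al. (2019). These results need no randomization. However, each gives the weak limit of a particular statistic or process for a particular kind of filter, and such a limit does not determine the behavior of other statistics. For $s=2$, the condition found here is $a=o(n^{-1/4})$, a rate familiar from orthogonal estimating equations (Chernozhukov et al., 2018).

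The present approach has three distinctive features:

1. It handles every function of the rank plot at once, however irregular.
2. It requires no stationarity, no mixing and no asymptotic expansion of the fitted model.
3. It identifies the order of accuracy that the filter must have.

## 2 The effect of filtering in brief

The considerations in this section are heuristic and are not used in the proofs.

Suppose that $e_t=\varepsilon_t+u_t$, with small shifts $u_t$ of order $a$. Once the order of the observations is forgotten, the residuals resemble a sample from the average of the densities $f(\cdot-u_t)$. For smooth $f$, this average differs from a single translate of $f$ by a term of order $a^2$. Ranks ignore the translation, and $n$ observations cannot detect the remainder if $na^4\to0$.

This reasoning overlooks the fact that the $u_t$ depend on the data. Consider the highest point of a bivariate plot. Once it has occurred, a filter can shift later observations horizontally so as to steer the horizontal rank of that point into a prescribed sparse set. Shifts barely larger than $n^{-1/2}$ suffice, and the plot then looks nothing like that of a random sample to someone who knows where to look.

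A jitter somewhat larger than $a$ destroys this particular effect. The substance of the paper is that, together with a few deletions, it destroys all others too.

## 3 Randomization procedure

The procedure involves an integer $m$ with $n/2\le m<n$ and a number $\sigma>0$.

1. Express the residuals on a suitable real scale. In Section 6, this is the arsinh of standardized residuals, or the logit of probability integral transforms.
2. Draw a subset $S$ of $\{1,\ldots,n\}$ uniformly among those of size $m$.
3. Draw independent standard normal vectors $Z_1,\ldots,Z_n$ in $\mathbb R^d$.
4. Return the rank plot $\Pi^*$ of the points $e_t+\sigma Z_t$, $t\in S$.

The draws are independent of each other and of the data. The discarded fraction is denoted $\eta=1-m/n$.

## 4 Mathematical framework

Let $(\mathcal F_t)$ be a filtration. A quantity indexed by $t$ is *predictable* if it is $\mathcal F_{t-1}$-measurable. Covariates attached to time $t$ are regarded as predictable. Each $\varepsilon_t$ is $\mathcal F_t$-measurable, independent of $\mathcal F_{t-1}$, and has density $f$. It is assumed that for some $s\in(0,2]$ and $M>0$,

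$$\big\|\sqrt f(\cdot+h)-2\sqrt f+\sqrt f(\cdot-h)\big\|_2\le M|h|^s,\qquad h\in\mathbb R^d. \tag{1}$$

Thus $\sqrt f$ lies in a ball of the Besov space $B^s_{2,\infty}$ if $s<2$, and of the Sobolev space of order two if $s=2$. The margins of $f$ need not be known.

A *marginal field* is a map of the form $\alpha(x)=(\alpha_1(x_1),\ldots,\alpha_d(x_d))$. Its norm is

$$\|\alpha\|=\max_{1\le j\le d}\ \max_{0\le i\le3}\ \sup|\alpha_j^{(i)}|.$$

**Definition 1** *The filtering errors have size at most $a$ on an event $B$ if, on $B$ and for all $t\le n$,*

$$e_t=\varepsilon_t+\alpha^t(\varepsilon_t),\qquad \alpha^t=\sum_{k\ge1}\xi_k\,w_{tk}\,\psi_k, \tag{2}$$

*where*

1. *the $\psi_k$ are deterministic marginal fields with $\sum_k\|\psi_k\|\le a$;*
2. *the $w_{tk}$ are predictable and take values in $[-1,1]$;*
3. *the $\xi_k$ are arbitrary random variables with values in $[-1,1]$.*

The $w_{tk}$ may depend on the past in any way. The $\xi_k$ may depend on the entire sample, and so account for in-sample estimation. The representation may change with $n$, and the user need not know it.

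The errors are said to have size $O_P(a_n)$ if, for every $\epsilon>0$, there is an $L$ such that for all large $n$ they have size at most $La_n$ on an event of probability at least $1-\epsilon$.

In what follows, $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$, and $\mathcal L$ denotes the law of a random element.

## 5 Main results and their optimality

**Theorem 1** *Assume (1), and suppose that the filtering errors have size at most $a$ on $B$. There is a constant $K$, depending only on $d$, $s$ and $M$, such that for all $n/2\le m<n$ and $\sigma>0$,*

$$\mathrm{TV}\{\mathcal L(\Pi^*),P_m^C\}\le K\left(\sqrt n\,\sigma^s+\frac{a}{\sigma\sqrt\eta}+\frac1{n\eta^2}\right)+\Pr(B^c).$$

The first term is the cost of jittering. The second is what remains of the filter. Both are small for a suitable $\eta\to0$ when $a\ll\sigma\ll n^{-1/(2s)}$.

**Corollary 1** *Assume (1), and suppose that the errors have size $O_P(a_n)$, where $a_n>0$ and $\delta_n=a_nn^{1/(2s)}\to0$. Take*

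$$\sigma=\delta_n^{1/2}n^{-1/(2s)},\qquad n-m=\big\lceil n\max(\delta_n^{1/2},n^{-1/4})\big\rceil .$$

*Then $m/n\to1$ and $\mathrm{TV}\{\mathcal L(\Pi^*),P_m^C\}\to0$.*

Indeed, the three terms of Theorem 1 are then $O(\delta_n^{s/2})$, $O(\delta_n^{1/4})$ and $O(n^{-1/2})$.

Under these conditions, every limit law, rate in probability, asymptotic level, power or coverage proved for the rank plot of a random sample from $C$ holds for $\Pi^*$. This applies to the wavelet estimator of Genest, Masiello and Tribouley (2009) at any resolution, fixed or data-driven. It also applies to the thresholding estimators of Autin et al. (2010). Goodness-of-fit tests of the kind reviewed by Genest, Rémillard and Beaudoin (2009) can be calibrated as for a random sample, without simulating or refitting the filter.

The next result shows that neither the accuracy required of the filter nor the order of the jitter can be reduced.

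**Theorem 2** *Let $d=2$ and $n\to\infty$, with $m\le n$ and $m/n\to1$.*

*(a)* *Let $1\le s\le2$, $a\to0$ and $na^{2s}\to\infty$. For some fixed $M$ and each large $n$, there are two models satisfying (1), with errors of size at most $a$, in which $(e_1,\ldots,e_n)$ has the same law and whose copulas satisfy*

$$\mathrm{TV}(P_m^{C_1},P_m^{C_2})\to1.$$

*Hence any plot computed from the residuals, with or without randomization, is at distance at least $1/2-o(1)$ from its target in one of the models.*

*(b)* *Let $f$ be standard normal, $n^{-1/2}\ll a\le n^{-1/4}$ and $0\le\sigma=o(a)$. There are predictable location errors of size at most $a$ for which*

$$\mathrm{TV}\{\mathcal L(\Pi^*),P_m^C\}\to1.$$

Part (b) includes the ordinary residual ranks, for which $\sigma=0$ and $m=n$.

## 6 Illustrations

First consider a location-scale model $Y_{tj}=\mu_{tj}+\varsigma_{tj}\zeta_{tj}$ with predictable $\mu_{tj}$ and $\varsigma_{tj}$. Its standardized residuals are

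$$\hat\zeta_{tj}=u_{tj}+(1+v_{tj})\zeta_{tj},\qquad u_{tj}=\frac{\mu_{tj}-\hat\mu_{tj}}{\hat\varsigma_{tj}},\qquad v_{tj}=\frac{\varsigma_{tj}}{\hat\varsigma_{tj}}-1 .$$

Set $\varepsilon_{tj}=\operatorname{arsinh}\zeta_{tj}$ and $e_{tj}=\operatorname{arsinh}\hat\zeta_{tj}$. This changes neither the copula nor the ranks. Say that a real array $(u_t)$ has size at most $b$ if it has an expansion as in (2), with constants in place of the $\psi_k$ whose absolute values sum to at most $b$.

Next consider a model with continuous, strictly increasing conditional margins $H_{tj}$ and a constant conditional copula $C$. Given predictable forecasts $\hat H_{tj}$, set $\varepsilon_{tj}=\operatorname{logit}H_{tj}(Y_{tj})$ and $e_{tj}=\operatorname{logit}\hat H_{tj}(Y_{tj})$. The miscalibration is

$$\alpha^t_j=\operatorname{logit}\circ\hat H_{tj}\circ H_{tj}^{-1}\circ\operatorname{logit}^{-1}-\operatorname{id}.$$

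**Proposition 1** *In (a)–(c), $K$ depends only on $d$ and $p$. If the bounds are assumed on an event only, the conclusions hold on that event.*

*(a)* *An array $(u_t)$ has size at most $Kb$ in each of the following cases:*

- *$u_t$ is predictable and $|u_t|\le b$;*
- *$u_t=V_t(\hat\theta)$, where $\hat\theta$ is any random point of $[-1,1]^p$ and the function $V_t$ is predictable;*
- *$u_t=\hat V(X_t)$, where $\hat V$ is any random function and $X_t\in[-1,1]^p$ is predictable.*

*Here $V_t$, $\hat V$ and their derivatives up to order $p+1$ are assumed bounded by $b$ on $[-2,2]^p$.*

*(b)* *There is a constant $b_0>0$ such that if all arrays $(u_{tj})$ and $(v_{tj})$ have size at most $b\le b_0$, the errors of the location-scale filter have size at most $Kb$.*

*(c)* *If each miscalibration $\alpha_j^t$ and its first five derivatives are bounded by $b$ for $|x|\le2\log n+3$, the errors have size at most $Kb\log n$ outside an event of probability at most $2d/n$.*

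*(d)* *Suppose that each series is a strictly stationary GARCH process with positive coefficients and a finite moment of some positive order. Let the parameters be estimated by any $\sqrt n$-consistent method, and the volatilities by the ARCH($\infty$) expansion truncated at the start of the sample. Once the first $\lceil\log^2n\rceil$ residuals are dropped, the errors have size $O_P(n^{-1/2}\log n)$.*

Thus when $s=2$, any out-of-sample forecasts of mean and volatility qualify, provided that $\max_{t,j}(|u_{tj}|+|v_{tj}|)=o_P(n^{-1/4})$. Nothing need be known about how they were produced. For the GARCH fits in (d), the single choice $\sigma=n^{-1/2}\log^2n$ and $\eta\sim1/\log n$ works for every $s>1$.

Condition (1) holds with $s=2$ whenever $f$ is positive and twice continuously differentiable, with $\nabla\log f\in L^4(f)$ and $\nabla^2\log f\in L^2(f)$. This allows copula densities with peaks in the corners. Take a bivariate Gaussian, Student, Frank, Gumbel or positively dependent Clayton copula, either on the logit scale or on the arsinh scale with normal or Student margins. Direct differentiation shows that the first two derivatives of $\log f$ grow at most polynomially in the logits of the marginal probabilities, and these logits have moments of all orders.

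## 7 Discussion

Under the conditions of Corollary 1, the justification of a copula procedure after filtering splits into two separate tasks. One is to study the procedure for random samples. The other is to bound the errors of the filter.

The result has limits. The copula must be constant over time, and statistics that use the time order are not covered. Total variation transfers probabilities and bounded risks, but not unbounded moments. Choosing $\sigma$ requires an upper bound on the order of the errors and a lower bound on $s$. The constants have not been optimized, and no numerical study was made.

Theorem 2(b) concerns a filter built to defeat the ranks, so it does not rule out dispensing with the jitter for particular filters. Whether the deletion of $o(n)$ points can be avoided is not settled here.

## Appendix

The letter $K$ denotes constants that may change from line to line. Write $\varphi_\sigma$ for the density of $\sigma Z_1$, and $\varphi$, $\Phi$ for the univariate standard normal density and distribution function.

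Theorem 1 will be deduced from the following proposition, in which $\Pi^\circ$ is the rank plot of the points $\varepsilon_t+\sigma Z_t$, $t\in S$.

**Proposition 2** *Let $f$ be positive and smooth, and put*

$$I=1+\int\frac{|\nabla f|^2+|\nabla^2f|^2}{f}.$$

*Suppose that $nI\sigma^4\le1$ and that (2) holds everywhere. Then, with $K$ depending only on $d$,*

$$\mathrm{TV}\{\mathcal L(\Pi^*),\mathcal L(\Pi^\circ)\}\le K\left(\frac a{\sigma\sqrt\eta}+\frac1{n\eta^2}\right).$$

The proof rests on two observations:

1. The average distortion can be undone without changing the ranks. The generating functional of the resulting point pattern is then an exponential martingale evaluated at a random parameter, up to a small correction.
2. The jitter makes this martingale analytic in the parameter, and the deletions keep it bounded in mean square. Cauchy's estimates then allow the parameter to depend on the whole sample.

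The exponential weights below are borrowed from the soft local times of Popov and Teixeira (2015), which de Bernardini et al. (2018) used to compare Markov chains with random samples once order is ignored. A related comparison for shuffled independent variables is due to Han and Niles-Weed (2024). The seminorms (5) come from the Fock representation of Poisson functionals (Last and Penrose, 2017). The summation of Cauchy estimates is a standard device for holomorphic maps on $\ell_1$; see Ryan (1987).

### A.1 Proof of Proposition 2

Put $\delta=a/(\sigma\sqrt\eta)$ and $g=f*\varphi_\sigma$. Note that $\sigma\le1$. One may assume that $\delta$ is below a small constant depending on $d$, as the claim is otherwise trivial.

One may also assume that (2) has finitely many terms, all with $\psi_k\ne0$. Indeed, dropping terms of total norm $\epsilon$ changes the conditional law of the jittered points by at most $\sqrt{nd}\,\epsilon/\sigma$ in total variation.

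#### A.1.1 First step: Passing to point patterns

Let $E_1,\ldots,E_n$ be independent standard exponential variables, independent of everything else. Set

$$T_t=\sum_{i\le t}E_i,\qquad \lambda=m\Big(1+\frac\eta4\Big),\qquad \Omega=\Big\{\Big|\frac n{T_n}-1\Big|\le\frac\eta{200}\Big\},\qquad \hat\beta=\sum_{t=1}^n\frac{E_t}{T_n}\alpha^t .$$

As $\lambda/n\le e^{-3\eta/4}$, one has $\lambda/T_n<1$ on $\Omega$. On that event, retain each index independently with probability $\lambda/T_n$, and form the patterns

$$\mathcal N=\{(\operatorname{id}+\hat\beta)^{-1}(e_t+\sigma Z_t):t\text{ retained}\},\qquad \mathcal N^\circ=\{\varepsilon_t+\sigma Z_t:t\text{ retained}\}.$$

Since $\|\hat\beta\|\le a\le1/2$, the map $\operatorname{id}+\hat\beta$ is an increasing bijection in each coordinate. It therefore preserves ranks.

On $\Omega$, the number of retained indices has conditional mean at least $m(1+\eta/5)$ and conditional variance at most $n$. By Chebyshev's inequality, the probability that $\Omega$ fails or that fewer than $m$ indices are retained is at most $K/(n\eta^2)$. Outside this event, $S$ can be generated by drawing $m$ of the retained indices at random.

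Given a set of rank plots, let $\Psi$ be the proportion of the $m$-point subsets of a pattern whose plot belongs to that set, with $\Psi=0$ for patterns of fewer than $m$ points. As $0\le\Psi\le1$, it suffices to prove that for every bounded measurable $\Psi$,

$$\big|\mathrm E\,\mathbf 1_\Omega\{\Psi(\mathcal N)-\Psi(\mathcal N^\circ)\}\big|\le K\delta\,\|\Psi\|_{L^2(Q)}, \tag{3}$$

where $Q$ is the law of a Poisson process with intensity $\lambda g$.

For measurable $h:\mathbb R^d\to(-1,0]$, let

$$\Psi_h(\mathcal N)=e^{-\lambda\int hg}\prod_{y\in\mathcal N}\{1+h(y)\}.$$

These functions span an algebra of bounded functions that contains the constants and generates the $\sigma$-field of point patterns. By the monotone class theorem, this algebra is dense in $L^2$ of any finite measure. Apply this to the sum of $Q$ and the laws of the two patterns on $\Omega$. It is then enough to prove (3) for finite real combinations

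$$\Psi=\sum_ib_i\Psi_{h_i}. \tag{4}$$

Fix such a combination and put $G_{il}=\int h_ih_l\,g$. For a complex vector $x=(x_i)$ and $\vartheta\ge0$, define

$$|x|_\vartheta^2=\sum_{i,l}x_i\bar x_l\,e^{\vartheta G_{il}}=\sum_{k\ge0}\frac{\vartheta^k}{k!}\Big\|\sum_ix_ih_i^{\otimes k}\Big\|_{L^2(g^{\otimes k})}^2 . \tag{5}$$

This seminorm is nondecreasing in $\vartheta$, and $|x|_0=|\sum_ix_i|$. The Poisson generating functional gives $\int\Psi_{h_i}\Psi_{h_l}\,dQ=e^{\lambda G_{il}}$, so that $\|\Psi\|_{L^2(Q)}=|b|_\lambda$.

For real $r\in L^2(g)$ and $\vartheta>0$, expanding the exponential and applying the Cauchy–Schwarz inequality gives

$$\Big|\sum_ix_i\big(e^{\int rh_ig}-1\big)\Big|\le\Big(e^{\|r\|^2_{L^2(g)}/\vartheta}-1\Big)^{1/2}|x|_\vartheta . \tag{6}$$

#### A.1.2 Second step: Three auxiliary bounds

The following lemmas are proved in Section A.2.

**Lemma 1** *Let $\mathcal K_1,\ldots,\mathcal K_n$ be predictable integral operators from complex $L^2(g)$ to $L^2(f)$, of norm at most $\kappa$. Define*

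$$X_i=b_i\prod_{t=1}^n\{1+\mathcal K_th_i(\varepsilon_t)\}\exp\Big(-E_t\int(\mathcal K_th_i)f\Big).$$

*Then for all $T,\vartheta\ge0$,*

$$\mathrm E\big(\mathbf 1_{\{T_n\le T\}}|X|_\vartheta^2\big)\le|b|^2_{\vartheta+\kappa^2T}.$$

For marginal fields $\alpha$ and $\beta$, possibly complex-valued, let $\mathcal K_{\alpha,\beta}h(x)=\int k_{\alpha,\beta}(x,y)h(y)\,dy$, where

$$k_{\alpha,\beta}(x,y)=\varphi_\sigma\{y+\beta(y)-x-\alpha(x)\}\prod_{j=1}^d\{1+\beta_j'(y_j)\}$$

and $\varphi_\sigma$ is extended analytically. For real fields with $\|\beta\|<1$, this is the density of $(\operatorname{id}+\beta)^{-1}\{x+\alpha(x)+\sigma Z_1\}$.

**Lemma 2** *If $\|\alpha\|+\|\beta\|\le A\le\sigma\le1$, the squared norm of $\mathcal K_{\alpha,\beta}:L^2(g)\to L^2(f)$ is at most $1+KA^2/\sigma^2$.*

**Lemma 3** *Let $\alpha^1,\ldots,\alpha^n$ be real marginal fields of norm at most $a\le\sigma/2\le1/2$. Let $\beta=\sum_t\pi_t\alpha^t$ be a convex combination of them, and put*

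$$\bar g(y)=\sum_t\pi_t\int f(x)\,k_{\alpha^t,\beta}(x,y)\,dx.$$

*Then $\int(\bar g-g)^2/g\le KIa^2\sigma^2$.*

#### A.1.3 Third step: Substituting a random parameter

For a deterministic complex vector $z=(z_0,(z_k)_{k\ge1},(z_k')_{k\ge1})$, consider the predictable operators

$$\mathcal K_t^z=\frac\lambda n\Big(1+\frac{\eta z_0}{200}\Big)\mathcal K_{\alpha,\beta},\qquad \alpha=\sum_kz_kw_{tk}\psi_k,\quad\beta=\sum_kz'_k\psi_k .$$

Let $X(z)$ be the corresponding vector of Lemma 1, multiplied by $\mathbf 1_\Omega$. For each outcome, $X(z)$ is entire in $z$, because the $h_i$ and the fields are bounded and the kernel is Gaussian.

Take $A=c\sigma\sqrt\eta$, with $c\le1$ so small that the bound in Lemma 2 is at most $1+\eta/20$. Attach the weight $p_0=1/10$ to $z_0$, and the weight $\|\psi_k\|/A$ to each of $z_k$ and $z_k'$. Relabel all coordinates as $z_\ell$, with weights $p_\ell$. Since $\delta$ is small,

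$$p_*:=\sum_{\ell\ne0}p_\ell\le 2\delta/c\le1/10.$$

Suppose that $\sum_\ell p_\ell|z_\ell|\le1$. Then $|z_0|\le10$ and $\|\alpha\|+\|\beta\|\le A$, so Lemma 1 applies with $\kappa^2=(\lambda/n)^2(1+\eta/20)^3$. On $\Omega$ one has $T_n\le T:=n/(1-\eta/200)$, and

$$\kappa^2T\le\lambda e^{-\eta/2}\le\lambda(1-\eta/4).$$

With $\vartheta=\lambda\eta/4$, it follows that

$$\mathrm E|X(z)|_\vartheta^2\le|b|_\lambda^2\qquad\text{whenever }\sum_\ell p_\ell|z_\ell|\le1. \tag{7}$$

Write $X(z)=\sum_\nu z^\nu X_\nu$. For a multi-index $\nu$ with $|\nu|=j\ge1$, apply Cauchy's formula on the torus with radii $\nu_\ell/(jp_\ell)$, setting $z_\ell=0$ where $\nu_\ell=0$. This torus lies in the region of (7). Hence

$$\mathrm E|X_\nu|_\vartheta\le|b|_\lambda\prod_{\ell:\nu_\ell>0}\Big(\frac{jp_\ell}{\nu_\ell}\Big)^{\nu_\ell}\le|b|_\lambda\,j^j\prod_\ell\frac{p_\ell^{\nu_\ell}}{\nu_\ell!}.$$

The multinomial theorem and the inequality $j^j\le e^jj!$ now give

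$$\sum_\nu\mathrm E|X_\nu|_\vartheta\le|b|_\lambda\sum_{j\ge0}(e/5)^j\le3|b|_\lambda. \tag{8}$$

If $\sum^*$ runs over those $\nu$ that involve a coordinate other than $z_0$, they also give

$${\sum_\nu}^*\,\mathrm E|X_\nu|_\vartheta\le|b|_\lambda\sum_{j\ge1}e^j\{(p_0+p_*)^j-p_0^j\}\le K\delta\,|b|_\lambda . \tag{9}$$

Next define the random point $\hat z$ by

$$\hat z_0=\frac{200}\eta\Big(\frac n{T_n}-1\Big),\qquad\hat z_k=\xi_k,\qquad\hat z'_k=\xi_k\sum_t\frac{E_t}{T_n}w_{tk},$$

and let $\hat z^\circ=(\hat z_0,0,0)$. On $\Omega$, all coordinates of $\hat z$ have modulus at most one. Whatever the dependence between $\hat z$ and the $X_\nu$, bounds (8) and (9) thus imply

$$\mathrm E|X(\hat z)|_\vartheta\le3|b|_\lambda,\qquad\mathrm E|X(\hat z)-X(\hat z^\circ)|_\vartheta\le K\delta\,|b|_\lambda. \tag{10}$$

Observe that $\mathcal K_t^{\hat z}=(\lambda/T_n)\mathcal K_{\alpha^t,\hat\beta}$. Given the $\varepsilon_t$, $w_{tk}$, $\xi_k$ and $E_t$, the retentions and jitters are independent across $t$. On $\Omega$, the conditional expectation of $\Psi_h(\mathcal N)$ is therefore

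$$e^{-\lambda\int hg}\prod_t\{1+\mathcal K_t^{\hat z}h(\varepsilon_t)\}.$$

Let $\bar g$ be as in Lemma 3 with $\pi_t=E_t/T_n$. Then $\sum_tE_t\int(\mathcal K^{\hat z}_th)f=\lambda\int h\bar g$. With $r=\lambda(\bar g-g)/g$, the conditional expectation of $\mathbf 1_\Omega\Psi(\mathcal N)$ is thus

$$\sum_iX_i(\hat z)\,e^{\int rh_ig}.$$

In the same way, that of $\mathbf 1_\Omega\Psi(\mathcal N^\circ)$ is $\sum_iX_i(\hat z^\circ)$.

By Lemma 3, for every outcome,

$$\|r\|^2_{L^2(g)}/\vartheta\le KnIa^2\sigma^2/\eta\le K\delta^2 .$$

In view of (6), the two conditional expectations differ by at most

$$K\delta\,|X(\hat z)|_\vartheta+|X(\hat z)-X(\hat z^\circ)|_\vartheta.$$

Together with (10), this proves (3), and hence Proposition 2. ∎

### A.2 Proofs of the lemmas

#### A.2.1 Proof of Lemma 1

Let $X^{(t)}$ be defined like $X$ from the first $t$ factors, and put

$$V_t=\mathbf 1_{\{T_t\le T\}}\,|X^{(t)}|^2_{\vartheta+\kappa^2(T-T_t)}.$$

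Then $V_0=|b|^2_{\vartheta+\kappa^2T}$ and $V_n\ge\mathbf 1_{\{T_n\le T\}}|X|_\vartheta^2$. It suffices to show that $(V_t)$ is a supermartingale.

Condition on $\mathcal F_{t-1}$ and $E_1,\ldots,E_{t-1}$, and suppose that $D=T-T_{t-1}\ge0$. Write

$$x=X^{(t-1)},\qquad \mu_i=\int(\mathcal K_th_i)f,\qquad\Gamma_{il}=\int(\mathcal K_th_i)\overline{(\mathcal K_th_l)}\,f.$$

For $0\le\tau\le D$, set

$$q_{il}(\tau)=x_i\bar x_l\,e^{-\tau(1+\mu_i+\bar\mu_l)}\,e^{\{\vartheta+\kappa^2(D-\tau)\}G_{il}}.$$

By (5), the matrix $(q_{il})$ is positive semidefinite. So is $\kappa^2G-\Gamma$, because $\mathcal K_t$ has norm at most $\kappa$. Their entrywise product is then positive semidefinite by Schur's theorem, and in particular its entries have a nonnegative sum.

Integrating over $\varepsilon_t$ and $E_t$, one finds that the conditional expectation of $V_t$ equals

$$\int_0^D\sum_{i,l}q_{il}(\tau)(1+\mu_i+\bar\mu_l+\Gamma_{il})\,d\tau\le\int_0^D\sum_{i,l}q_{il}(\tau)(1+\mu_i+\bar\mu_l+\kappa^2G_{il})\,d\tau .$$

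The last integrand is $-\sum_{i,l}q_{il}'(\tau)$. The integral is thus $\sum_{i,l}q_{il}(0)-\sum_{i,l}q_{il}(D)\le V_{t-1}$. ∎

#### A.2.2 Proof of Lemma 2

The kernel is a product of $d$ univariate factors. Each integrates to one, even for complex fields, because it is the derivative in $y_j$ of

$$\Phi\big[\{y_j+\beta_j(y_j)-x_j-\alpha_j(x_j)\}/\sigma\big],$$

whose argument stays in a horizontal strip.

Put $u=(y_j-x_j)/\sigma$ and $w=\{\beta_j(y_j)-\alpha_j(x_j)\}/\sigma$. The ratio of the $j$th factor to its value at $\alpha=\beta=0$ is

$$L=e^{-uw-w^2/2}\{1+\beta_j'(y_j)\}.$$

Both $|w|$ and $|\beta_j'|$ are at most $A/\sigma\le1$, so $|L-1|\le K(A/\sigma)e^{2|u|}$. Since $\int L\varphi\,du=1$,

$$\int|L|^2\varphi\,du=1+\int|L-1|^2\varphi\,du\le1+KA^2/\sigma^2 .$$

Multiply over $j$ and apply the Cauchy–Schwarz inequality to get

$$|\mathcal K_{\alpha,\beta}h(x)|^2\le(1+KA^2/\sigma^2)\int\varphi_\sigma(y-x)|h(y)|^2\,dy .$$

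Integration against $f$ concludes the proof. ∎

#### A.2.3 Proof of Lemma 3

Write $\|q\|_*^2=\int q^2/g$. Fix $\alpha=\alpha^t$, and for $\tau\in[0,1]$ put

$$k_\tau=k_{\tau\alpha,\tau\beta}=J_\tau(y)\,\varphi_\sigma(D_\tau),\qquad g_\tau(y)=\int f(x)k_\tau(x,y)\,dx,$$

where $J_\tau=\prod_j(1+\tau\beta_j')$ and $D_\tau=y-x+\tau\{\beta(y)-\alpha(x)\}$. By Lemma 2 and duality,

$$\Big\|\int u(x)f(x)k_\tau(x,\cdot)\,dx\Big\|_*\le K\|u\|_{L^2(f)}. \tag{11}$$

The derivative $\partial_\tau^2k_\tau$ is a sum of a bounded number of terms of the form

$$P(y)\,R(x)\,J_\tau(y)\,(\partial^\nu\varphi_\sigma)(D_\tau),\qquad|\nu|\le2.$$

Here $R$ is a product of $i\le2$ components of $\alpha$, and $|P|\le Ka^{2-i}$. For any smooth function $F$,

$$(\partial_jF)(D_\tau)=-\{1+\tau\alpha_j'(x_j)\}^{-1}\,\partial_{x_j}\{F(D_\tau)\}.$$

At most two integrations by parts in $x$, involving derivatives of $\alpha$ up to order three, therefore give

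$$\int fR\,(\partial^\nu\varphi_\sigma)(D_\tau)\,dx=\int uf\,\varphi_\sigma(D_\tau)\,dx,\qquad|u|\le Ka^i\Big(1+\frac{|\nabla f|+|\nabla^2f|}f\Big).$$

They are legitimate because $I<\infty$ makes $\nabla f$ and $\nabla^2f$ integrable. By (11), $\|\partial_\tau^2g_\tau\|_*\le Ka^2\sqrt I$.

The first derivative of $g_\tau$ at $\tau=0$ is affine in $\alpha$, so averaging over $t$ replaces $\alpha$ by $\beta$. After one integration by parts, the average equals

$$\int\varphi_\sigma(y-x)\Big[\{\operatorname{div}\beta(y)-\operatorname{div}\beta(x)\}f(x)+\{\beta(y)-\beta(x)\}\cdot\nabla f(x)\Big]dx .$$

Let $\varepsilon$ have density $f$, and let $Z$ be standard normal and independent of $\varepsilon$. Divided by $g(y)$, the last display is the conditional expectation, given $\varepsilon+\sigma Z=y$, of a variable bounded by $Ka\sigma|Z|\{1+|\nabla f(\varepsilon)|/f(\varepsilon)\}$. By Jensen's inequality, its norm $\|\cdot\|_*$ is at most $Ka\sigma\sqrt I$.

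Taylor's formula now yields $\|\bar g-g\|_*\le K(a\sigma+a^2)\sqrt I\le Ka\sigma\sqrt I$. ∎

### A.3 Proof of Theorem 1

At a cost of $\Pr(B^c)$, redefine the residuals so that (2) holds everywhere. One may assume that $\sqrt n\,\sigma^s$ is below a small constant depending on $d$, $s$ and $M$.

Let $\omega=\varphi_\sigma*\sqrt f$. The function $\varphi_\sigma$ is even with integral one, and its second derivatives are even with integral zero. Hence (1) gives

$$\|\omega-\sqrt f\|_2\le K\sigma^s,\qquad\|\nabla^2\omega\|_2\le K\sigma^{s-2},\qquad\|\nabla\omega\|_2^2\le\|\omega\|_2\|\Delta\omega\|_2\le K\sigma^{s-2}.$$

For $\epsilon>0$, integration by parts shows that

$$\int\frac{(\partial_j\omega)^4}{(\omega+\epsilon)^2}=3\int\frac{(\partial_j\omega)^2\,\partial_j^2\omega}{\omega+\epsilon}.$$

Apply the Cauchy–Schwarz inequality and let $\epsilon\to0$. This gives $\int(\partial_j\omega)^4/\omega^2\le9\|\partial_j^2\omega\|_2^2$, as in Lions and Villani (1995). The positive smooth density $\tilde f=\omega^2/\|\omega\|_2^2$, with information $\tilde I$ defined as in Proposition 2, therefore satisfies

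$$\big\|\sqrt{\tilde f}-\sqrt f\big\|_2\le K\sigma^s,\qquad\tilde I\le K\sigma^{2s-4}.$$

In particular, $n\tilde I\sigma^4\le1$.

Put $W_t=(w_{tk})_k$. Generate $W_1,\varepsilon_1,\ldots,W_n,\varepsilon_n,(\xi_k)$ in this order from their successive conditional laws, using versions defined everywhere. Now draw each $\varepsilon_t$ from $\tilde f$ instead of $f$, keeping the other conditional laws. The requirements of Definition 1 still hold. The joint law changes in total variation by

$$\mathrm{TV}(f^{\otimes n},\tilde f^{\otimes n})\le\sqrt n\,\big\|\sqrt f-\sqrt{\tilde f}\big\|_2\le K\sqrt n\,\sigma^s .$$

Proposition 2 applies to the new model, in which $\Pi^\circ$ is the rank plot of a random sample of size $m$ from $g=\tilde f*\varphi_\sigma$.

Finally, let $f_\tau=\tilde f*\varphi_{\sqrt\tau}$. The heat equation and the Cauchy–Schwarz inequality give

$$\big\|\partial_\tau\sqrt{f_\tau}\big\|_2^2=\frac1{16}\int\frac{(\Delta f_\tau)^2}{f_\tau}\le\frac1{16}\int\frac{(\Delta\tilde f)^2}{\tilde f}\le K\tilde I .$$

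Integration over $0\le\tau\le\sigma^2$ shows that $\|\sqrt g-\sqrt f\|_2\le K\sigma^s$. Hence $\mathrm{TV}\{\mathcal L(\Pi^\circ),P_m^C\}\le K\sqrt n\,\sigma^s$, and the theorem follows. ∎

### A.4 Proof of Theorem 2

#### A.4.1 Part (a)

Put $\gamma=a^s/2$ and $b=2a/\pi$. In the first model, the innovation density is

$$f_1(x)=\varphi(x_1)\varphi(x_2)\{1+\gamma\sin(x_1/b)\tanh x_2\},$$

and $e_t=\varepsilon_t+w_t(a,0)$, where the $w_t$ are independent fair signs that are $\mathcal F_0$-measurable. The residuals then form a random sample from

$$f_2(x)=\tfrac12\{\varphi(x_1-a)+\varphi(x_1+a)\}\,\varphi(x_2)\,\{1-\gamma\tanh(ax_1)\cos(x_1/b)\tanh x_2\}.$$

In the second model, the innovation density is $f_2$ and there is no filtering error. The residuals thus have the same law in both models.

Each $\sqrt{f_i}$ is the sum of a function bounded in the Sobolev space of order two and a remainder. The remainder has $L^2$ norm $O(\gamma)$, and its second derivatives have $L^2$ norm $O(\gamma/b^2)$. Its second differences therefore have norm at most $K\gamma\min(1,|h|^2/b^2)\le K|h|^s$. This proves (1).

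For a random sample $(X_{t1},X_{t2})$ of size $m$ with ranks $(R_{t1},R_{t2})$, consider

$$U=\sum_{t=1}^m\operatorname{sign}(R_{t2}-m/2)\sin(\hat X_t/b),\qquad\hat X_t=\Phi^{-1}\Big(\frac{R_{t1}}{m+1}\Big).$$

The second margin of both densities is standard normal. Replacing the signs by $\operatorname{sign}X_{t2}$ thus changes $U$ by $O_P(\sqrt m)$. Given the first coordinates, these new signs are independent. With $\kappa=\int|\tanh|\,\varphi$, their means equal $\kappa\gamma\sin(X_{t1}/b)$ under $f_1$, and are at most $\gamma a|X_{t1}|$ in modulus under $f_2$.

Under $f_1$, the first margin is standard normal, so $\hat X_1-X_{11}=O_P(m^{-1/2})$. This is $o_P(b)$, because $s\ge1$ and $na^{2s}\to\infty$. By exchangeability and boundedness,

$$\frac1m\sum_t\sin(X_{t1}/b)\sin(\hat X_t/b)\to\frac12$$

in probability. As $\sqrt m\,\gamma\to\infty$, the statistic $U/(m\gamma)$ tends in probability to $\kappa/2$ under $f_1$ and to $0$ under $f_2$. Since $U$ is a function of the rank plot, the claim follows. ∎

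#### A.4.2 Part (b)

Choose $\theta\to0$ so slowly that $\theta^3a/(n^{-1/2}+\sigma)\to\infty$. Set $k=\lceil\theta n\rceil$ and $D=\theta^2na$. Let $t^*$ maximize $\varepsilon_{t2}$ over $t\le n-k$, and put $X=\varepsilon_{t^*1}$, which is standard normal. Define

$$N(u)=\frac mn\{(n-k)\Phi(X)+k\,\Phi(X-u)\},\qquad0\le u\le a .$$

The range of $N$ is an interval of length at least $m\theta a\,\varphi(|X|+1)$. This exceeds $D$ with probability tending to one. Let $u^*$ be the smallest $u$ with $N(u)\in D\mathbb Z$, or zero if there is none. Set

$$e_t=\varepsilon_t+\mathbf 1_{\{t>n-k\}}(u^*,0).$$

These errors are predictable and have size at most $a$.

With probability tending to one, $t^*$ belongs to $S$ and maximizes $\varepsilon_{t2}$ over all $t\le n$. It also gives the highest point after jittering, again with probability tending to one. Indeed, the gap between the two largest of $n$ normal variables is of exact order $(\log n)^{-1/2}$ in probability, whereas all jitters are $O_P(\sigma\sqrt{\log n})$.

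Condition on $X$, $S$, $Z_{t^*}$ and all second coordinates. The other jittered first coordinates are then independent. Each lies below that of $t^*$ with probability within $K\sigma(1+|Z_{t^*}|)$ of $\Phi(X)$ if $t\le n-k$, and of $\Phi(X-u^*)$ otherwise. Moreover, $S$ contains $mk/n+O_P(\sqrt n)$ of the last $k$ indices. The horizontal rank $R$ of the highest point of $\Pi^*$ thus satisfies

$$R=N(u^*)+O_P(\sqrt n+n\sigma)=N(u^*)+o_P(\theta D).$$

Hence $\operatorname{dist}(R,D\mathbb Z)\le\theta D$ with probability tending to one. Under $P_m^C$, the rank $R$ is uniform on $\{1,\ldots,m\}$, and the same event has probability $O(\theta)$. ∎

### A.5 Proof of Proposition 1

A predictable quantity that violates its bound can be replaced by zero without affecting predictability. The same can be done for the unrestricted quantities. The bounds may thus be assumed to hold everywhere.

The following fact is obtained by multiplying by a smooth cutoff and integrating by parts. If a function and its derivatives up to order $r$ are bounded by $b$ on $[-2,2]^p$, it agrees on $[-1,1]^p$ with a sine and cosine series whose coefficients are at most $Kb(1+|l|)^{-r}$, $l\in\mathbb Z^p$.

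(a) The first case is immediate. For the other two, take $r=p+1$, so that the bounds on the coefficients are summable. For $V_t(\hat\theta)$, the coefficients divided by their bounds serve as the $w_{tk}$, and the trigonometric functions of $\hat\theta$ serve as the $\xi_k$. For $\hat V(X_t)$, the roles are exchanged.

(b) In a single coordinate, put $q=u\operatorname{sech}x+v\tanh x$. Then

$$\operatorname{arsinh}\{u+(1+v)\sinh x\}-x=q\int_0^1\big(1+2\tau q\tanh x+\tau^2q^2\big)^{-1/2}d\tau .$$

Expansions of the form (2) in one coordinate can be added and multiplied term by term. Sizes add under addition. Under multiplication they multiply, up to a factor $8$ from Leibniz's rule. As $q$ and $q\tanh x$ have size at most $Kb$, the binomial series shows that the right-hand side has size at most $Kb$ when $b$ is small. It remains to sum over the coordinates.

(c) All $\varepsilon_{tj}$ lie in $[-2\log n,2\log n]$, except on an event of probability at most $2d/n$. Choose a smooth $\chi$ supported in $[-1,1]$ with $\sum_i\chi(x-i)=1$. For each integer $|i|\le2\log n+1$, expand $\alpha_j^t$ on $[i-1,i+1]$ with $r=5$, and multiply by $\chi(x-i)$. The term of frequency $l$ is a predictable number in $[-1,1]$ times a deterministic field of norm at most $Kb(1+|l|)^{-2}$. Summing over $i$, $j$ and $l$ gives the claim.

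(d) Fix a coordinate and let $\theta_0$ be the true parameter. The true and fitted variances are

$$\varsigma_t^2=c_0(\theta_0)+\sum_{i\ge1}c_i(\theta_0)Y_{t-i}^2,\qquad\hat\varsigma_t^2(\theta)=c_0(\theta)+\sum_{1\le i<t}c_i(\theta)Y_{t-i}^2 .$$

Here $c_0$ is analytic near $\theta_0$, and $c_0(\theta_0)>0$. For $i\ge1$, $c_i$ is a polynomial of degree at most $i$ with nonnegative coefficients, and $c_i(\theta_0)$ decreases geometrically. Fix $L>0$, and let $K$ now depend on $L$ and the model. For complex $\theta$ with $|\theta-\theta_0|_\infty\le3Ln^{-1/2}$,

$$|c_i(\theta)-c_i(\theta_0)|\le\{(1+Kn^{-1/2})^i-1\}\,c_i(\theta_0).$$

By the moment assumption and Markov's inequality, there is a constant $K_1$ such that the terms with $i>K_1\log n$ contribute at most $1/n$ to either variance. This holds uniformly in $t\le n$ and in such $\theta$, with probability tending to one. On that event,

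$$|\hat\varsigma_t^2(\theta)/\varsigma_t^2-1|\le Kn^{-1/2}\log n,\qquad\log^2n<t\le n .$$

By Cauchy's estimates, the predictable functions $V_t(\tau)=\varsigma_t/\hat\varsigma_t(\theta_0+L\tau/\sqrt n)-1$ satisfy the condition of (a) with $b=Kn^{-1/2}\log n$. Finally, $\sqrt n(\hat\theta-\theta_0)/L$ lies in the cube $[-1,1]^p$ with probability arbitrarily close to one when $L$ is large. Parts (a) and (b) complete the proof. ∎
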